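# Learned Quantization for Divergence Frontiers: Minimax Rates, $k$-Means Costs, and the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence frontiers of generative models are computed by clustering the pooled samples and comparing two histograms. Existing error bounds for this procedure rely on a quantizer built from the unknown likelihood ratio. We analyze learned quantizers and determine how well any method can do, separately for each data distribution. For models with a Lipschitz root likelihood ratio, the minimax error of estimating the frontier integral is
$$n^{-1/2}+\min_k\{V_k/\log^2 n+k/(n\log n)\},$$
where $V_k$ is the $k$-means cost of the data distribution. The bounds match up to factors quadratic in the doubling dimension and in $\log\log n$; the second factor disappears for doubling measures. With a simple rule for choosing $k$, the usual $k$-means procedure attains this rate up to logarithms. We also show that in any separable metric space, of any dimension, some quantizer is optimal among all estimators up to logarithms.

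## 1 Introduction

A generative model can fail by missing part of the data distribution or by producing outputs outside it. Divergence frontiers [2] record both failures on one curve, and they underlie the MAUVE score [3]. To compute a frontier, one embeds real and generated samples in a feature space, clusters them by $k$-means, and compares the two histograms.

Liu et al. [1] gave the first finite-sample analysis of this approach. They bound the total error by order $(\sqrt{k/n}+k/n)\log n+1/k$ and recommend $k\asymp n^{1/3}$. The cells that achieve the term $1/k$ are defined through the unknown likelihood ratio, so the bound does not cover the quantizers in use. They leave data-dependent quantization open, and the same gap remains in [4].

We address three questions. (a) For a given data distribution, what is the smallest error that any estimator can achieve? (b) How accurate are cells learned from the evaluation samples themselves, and how should their number be chosen? (c) Is anything lost by quantizing, compared with nearest neighbors, kernels or trained classifiers?

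**Outline.** Section 2 sets up the problem, and Section 3 answers the three questions. Section 4 describes the estimator behind the sharp rate and treats the whole frontier. Section 5 gives examples. All proofs are in the Appendix.

**Related work.** Consistency of divergence estimators with data-dependent cells is proved in [5, 6], and Lexa [7] studies quantizers that maximize an empirical divergence. Polynomial approximation and moment matching [8] give sharp rates for entropy and divergences on finite alphabets [9, 10, 11].

The closest work is that of Han, Jiao, Weissman and Wu [12] on entropy estimation over $[0,1]^d$. They obtain the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ under $L_p$ smoothness of order $s\le2$, with a logarithmic gap for Hölder balls. Our lower bound also uses bumps with moment-matched heights. Here, however, the reference measure and the metric are arbitrary, and the existence of enough bumps has to be proved.

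We borrow several other tools. The local radius in Appendix C comes from facility location [16, 17]. The two decompositions there adapt padded partitions [18] and expander decompositions [19]. The exponential inequality in Appendix B is a form of mixability [20]. Truncating U-statistics across resolutions goes back to [14, 15].

**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim$ denote or hide absolute constants. We write $B(x,s)$ for an open ball and $\mathrm{kl}$ for the binary KL divergence. A space has *doubling dimension at most $d$*, for an integer $d\ge1$, if every subset is covered by $2^d$ sets of at most half its diameter. Throughout, $n\ge3$.

## 2 Divergence frontiers

**Frontiers and their summaries.** With $R_\lambda=\lambda P+(1-\lambda)Q$, the frontier is the curve
$$\mathcal F_\lambda(P,Q)=\big(\mathrm{KL}(P\|R_\lambda),\mathrm{KL}(Q\|R_\lambda)\big),\qquad 0<\lambda<1 .$$
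The average of its coordinates at $\lambda=1/2$ is the Jensen–Shannon divergence $\mathrm{JS}$. The frontier integral of [1] has the closed form
$$\mathrm{FI}(P,Q)=1-\int \frac{pq}{p-q}\log\frac pq .$$
We write $D$ for either $\mathrm{FI}$ or $\mathrm{JS}$. For an $f$-divergence $D_f$ with $f\in C^2(0,\infty)$ and $f(1)=f'(1)=0$, put
$$A_f=\sup_{t>0}\,2t(1+t)f''(t).$$
Finiteness of $A_f$ is Assumption (A3) of [1]. We have $A_f=1$ for $\mathrm{JS}$ and $A_f\le4$ for $\mathrm{FI}$.

**Data geometry.** Let $(\mathcal X,\rho)$ be a separable metric space of diameter at most $1$. Let $P$ be any Borel distribution on it, and take $\mathcal X$ to be its support. The $k$-means cost is
$$V_k(P)=\inf_{z_1,\dots,z_k}\int\min_j\rho(x,z_j)^2\,dP(x).$$

**Models.** Adjoin a point $\star$ at distance $1$ from $\mathcal X$, representing outputs off the support of the data. We consider the models
$$\mathcal M(P)=\Big\{Q=u^2P+\big(1-\textstyle\int u^2dP\big)\delta_\star:\ u\ge0\text{ is 1-Lipschitz},\ \int u^2dP\le1\Big\}.$$
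Both kinds of failure can occur, since $u$ may vanish and $Q(\star)$ may be positive. Note that $u\le2$. Other smoothness levels are obtained by replacing $\rho$ with $\min\{1,L\rho^\alpha\}$, where $0<\alpha\le1$.

Given $n$ samples from each distribution, the minimax risk at $P$ is
$$\mathcal R_n(P)=\inf_{\hat D}\sup_{Q\in\mathcal M(P)}\mathbb E|\hat D-D(P,Q)|.$$
The estimator may depend on $P$, so lower bounds hold even with unlimited real data. Since $D$ is symmetric, exchanging the roles of $P$ and $Q$ covers a known model and an unknown target.

## 3 Main results

**Minimax rate for each data distribution.** Define
$$\psi_n(P)=\frac1{\sqrt n}+\min_{k\ge1}\Big\{\frac{V_k(P)}{\log^2n}+\frac{k}{n\log n}\Big\}.$$

**Theorem 1.** *If $\mathcal X$ has doubling dimension at most $d$, then for every $P$,*
$$c\,d^{-2}\,\psi_n(P)\le\mathcal R_n(P)\le C(d+\log\log n)^2\,\psi_n(P).$$
*If also $P(B(x,2s))\le2^dP(B(x,s))$ for all $x$ and $s$, then the term $\log\log n$ can be removed.*

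Thus the objective that practitioners minimize also determines the difficulty of the problem. The first statement assumes no density, manifold structure or lower bound on the mass of balls.

**Choice of the quantization level.** Now let $P,Q$ be any two distributions. Put $\mu=(P+Q)/2$ and $\eta=dP/d(P+Q)$. Let $Z_1,\dots,Z_{2n}$ be the pooled sample and $\hat\mu$ its empirical measure.

Call a partition *label-blind* if it depends only on the unordered pooled sample and independent randomness. This includes $k$-means and embedding networks trained on the pooled points. The information lost by a partition $\mathcal S$ is
$$e(\mathcal S)=\frac1{2n}\sum_{S\in\mathcal S}\sum_{Z_i\in S}\mathrm{kl}(\eta(Z_i),\bar\eta_S),$$
where $\bar\eta_S$ is the average of $\eta(Z_i)$ over the cell $S$. Writing $\hat P_{\mathcal S},\hat Q_{\mathcal S}$ for the two histograms, we select
$$\hat{\mathcal S}\in\arg\max_{\mathcal S}\big\{\mathrm{JS}(\hat P_{\mathcal S},\hat Q_{\mathcal S})-2|\mathcal S|/n\big\}.\tag{1}$$

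**Theorem 2.** *Let (1) range over at most $n^2$ label-blind partitions, and put*
$$\mathcal E_n=\mathbb E\min_{\mathcal S}\{e(\mathcal S)+|\mathcal S|/n\}+n^{-1/2}.$$
*Then for every $f$ with $A_f<\infty$,*
$$\mathbb E\big|D_f(\hat P_{\hat{\mathcal S}}\|\hat Q_{\hat{\mathcal S}})-D_f(P\|Q)\big|\le CA_f\,\mathcal E_n .$$

No sample splitting is needed, and the complexity of the clustering algorithm does not enter the bound.

**Corollary 3.** *Suppose that $\sqrt\eta$ and $\sqrt{1-\eta}$ are $L$-Lipschitz. For each power of two $k\le2n$, take a label-blind $k$-means partition with empirical cost at most $\gamma V_k(\hat\mu)$, where $\gamma\ge1$. For these candidates,*
$$\mathcal E_n\lesssim\min_{k\ge1}\{\gamma L^2V_k(\mu)\log n+k/n\}+n^{-1/2}.$$
*In particular, the error in estimating $D$ is at most $C\gamma\,\psi_n(P)\log^3n$ on $\mathcal M(P)$. In doubling dimension $d$, this is at most $C\gamma d^2\,\mathcal R_n(P)\log^3n$.*

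The procedure uses no knowledge of $P$, $L$ or $d$, yet it competes with every estimator that knows them.

**Optimality of quantization in any dimension.** The lower bound in Theorem 1 must depend on $d$; see Section 5. The optimality of quantization does not.

**Theorem 4.** *The following hold for every $(\mathcal X,\rho,P)$, with no condition on the dimension.*

*(a) There is a finite partition $\mathcal S$ of $\mathcal X\cup\{\star\}$, not depending on $Q$, such that*
$$\sup_{Q\in\mathcal M(P)}\mathbb E|D(\hat P_{\mathcal S},\hat Q_{\mathcal S})-D(P,Q)|\le C\,\mathcal R_n(P)\log^6n .$$

*(b) Let $\tilde P$ be the empirical measure of $n^3$ draws from $P$. The error of the estimator in Corollary 3 on $\mathcal M(P)$ is at most $C\gamma\,\mathbb E\mathcal R_n(\tilde P)\log^5n$.*

The benchmark in (b) is a finite corpus that $n$ samples cannot tell apart from $P$: the two sample laws are within $1/n$ in total variation.

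Part (a) rests on a duality. Either $\mathcal X$ splits into few cells on which every Lipschitz function is nearly constant in mean square, or it contains many separated sets of small mass. In the first case quantization succeeds. In the second, a model can hide mass on those sets and every estimator fails.

## 4 Beyond the plug-in estimator and scalar summaries

**Combining resolutions.** The upper bound in Theorem 1 reduces the quantization error by a factor $\log^2n$ and the statistical error by a factor $\log n$. It does so by using many resolutions at once.

Let $v_i$ be the average of $u^2$ over the ball of radius $2^{-i}r$ about $x$. The series $v(z)=v_0+\sum_{i\ge1}z^i(v_i-v_{i-1})$ is analytic for $|z|<2$ and equals $u(x)^2$ at $z=1$. We compose it with a polynomial approximation of the integrand and truncate in $z$. Analyticity controls the bias. The truncation lets the fine, noisy averages appear only in low powers, which controls the variance.

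**The whole frontier.** The partition selected in (1) serves all points of the curve.

**Corollary 5.** *In the setting of Theorem 2, for $0<\lambda_0\le1/2$,*
$$\mathbb E\sup_{\lambda_0\le\lambda\le1-\lambda_0}\big\|\mathcal F_\lambda(\hat P_{\hat{\mathcal S}},\hat Q_{\hat{\mathcal S}})-\mathcal F_\lambda(P,Q)\big\|_1\le C\mathcal E_n/\lambda_0 .$$

An estimate of the curve yields an estimate of $\mathrm{JS}$. The optimality statements in Corollary 3 and Theorem 4 therefore hold for the curve as well, with an additional factor $1/\lambda_0$.

## 5 Examples

**Manifolds and fractals.** Suppose that $P(B(x,s))\asymp s^{d_0}$ for all $x$ and $s\le1$. Then $V_k\asymp k^{-2/d_0}$. With constants depending on $d_0$ and the volume bounds,
$$\mathcal R_n(P)\asymp n^{-1/2}+n^{-\frac2{d_0+2}}(\log n)^{-\frac{2d_0+2}{d_0+2}} .$$
For $d_0>2$, this is faster than the rate $(n\log n)^{-2/(d_0+2)}$ suggested by the usual replacement of $n$ with $n\log n$. The exponents agree with those of the Hölder lower bound in [12] at $s=2$, although the classes differ. The bound of Corollary 3 is minimized at $k=n^{d_0/(d_0+2)}$ up to logarithms, which equals $n^{1/3}$ only when $d_0=1$.

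**Finite corpora.** A set of $N\ge2$ points has $d\le\lceil\log_2N\rceil$ under any metric. Thus $k$-means is optimal up to $C\gamma\log^2N\log^3n$, whatever the embedding dimension.

**Spheres.** Let $P$ be uniform on a sphere of diameter $1$ in $\mathbb R^m$, with $m\ge C\log n$. Then $\psi_n(P)\gtrsim\log^{-2}n$. However, 1-Lipschitz functions have variance $O(1/m)$, so the partition $\{\mathcal X,\{\star\}\}$ gives $\mathcal R_n(P)\lesssim m^{-1}\log n+n^{-1/2}$. Hence Theorem 1 cannot be dimension-free.

## 6 Conclusion

The $k$-means cost of the data determines how accurately divergence frontiers can be estimated. Clustering with rule (1) comes within logarithms of that accuracy.

The results have three limits. The sharp estimator and the partition in Theorem 4(a) use knowledge of $P$. We do not claim that the logarithmic powers in Corollary 3 and Theorem 4 are best possible. Finally, the lower bound uses models that drop modes. When the likelihood ratio stays away from zero, methods for smooth functionals [13] can be faster.

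# Appendix

## A Properties and useful lemmas

For $Q\in\mathcal M(P)$, direct integration gives
$$D(P,Q)=c_D+\int F(u^2)\,dP,\qquad F(t)=-\int_0^\infty\frac t{t+a}\,\omega(a)\,da.\tag{2}$$
For $\mathrm{FI}$, $c_D=1$ and $\omega(a)=1/(1+a)$. For $\mathrm{JS}$, $c_D=\log2$ and $\omega(a)=\frac12\min\{1,1/a\}$. In both cases $\omega\le1$, and $\omega\ge1/2$ on $[0,1]$. Consequently,
$$0\le F''(t)\le1/t,\qquad |F'(t)|\le C+|\log t|.$$
On $(0,1]$ we also have $F'\le-c$ and $|F(t)|\lesssim t\log(e/t)$.

We use the elementary inequality
$$t\log t-t+1\le C\log(e+t)(\sqrt t-1)^2,\qquad t\ge0.\tag{3}$$
It implies that for any $\eta_1,\dots,\eta_l\in[0,1]$ with mean $\bar\eta$, any $l\le2n$ and any $a\in[0,1]$,
$$\sum_i\mathrm{kl}(\eta_i,\bar\eta)\lesssim\log n\sum_i\big[(\sqrt{\eta_i}-\sqrt a)^2+(\sqrt{1-\eta_i}-\sqrt{1-a})^2\big].\tag{4}$$
Indeed, $\eta_i/\bar\eta$ and $(1-\eta_i)/(1-\bar\eta)$ are at most $2n$, so (3) gives the case $a=\bar\eta$. The general case follows from $l(\sqrt{\bar\eta}-\sqrt a)^2\le\sum_i(\sqrt{\eta_i}-\sqrt a)^2$ and its analogue for $1-\eta_i$.

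We also use four published results.

**(F1)** [21] If $\hat\eta$ is the average of $l$ independent Bernoulli variables and $\bar\eta=\mathbb E\hat\eta$, then $\mathbb P(l\,\mathrm{kl}(\hat\eta,\bar\eta)\ge t)\le2e^{-t}$.

**(F2)** [22] $\mathrm{TV}(\mathrm{Bin}(n,w),\mathrm{Poi}(nw))\le w$.

**(F3)** [23, Thms. 2.1.1 and 7.2.1] Let $H$ be continuous on $[t_0,t_1]$ and $C^2$ in its interior. For $J\ge3$, its uniform distance from the polynomials of degree at most $J$ is at most $CJ^{-2}\sup_t(t-t_0)(t_1-t)|H''(t)|$.

**(F4)** Consider a Poisson process with intensity $mQ$, a bounded complex function $\phi$, and a polynomial $p(t)=\sum_jp_jt^j$. Put $\hat p(\phi)=\sum_jp_jm^{-j}\sum\phi(y_1)\cdots\phi(y_j)$, where the inner sum runs over ordered $j$-tuples of distinct observations. Write $Q\phi=\int\phi\,dQ$. Then $\mathbb E\hat p(\phi)=p(Q\phi)$, and the Fock space isometry [24] gives
$$\mathbb E|\hat p(\phi)|^2=\sum_{j\ge0}\frac{|p^{(j)}(Q\phi)|^2}{j!}\Big(\frac{Q|\phi|^2}m\Big)^j .$$

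## B Learned quantizers: statistical error

**Proof of Theorem 2.** Scale $f$ so that $A_f=1$, and put $g(a)=2(1-a)f(a/(1-a))$. Then $D_f(P\|Q)=\int g(\eta)\,d\mu$, and
$$g(\tfrac12)=g'(\tfrac12)=0,\qquad0\le g''(a)\le\frac1{a(1-a)}.$$
Call any such function *admissible*. The function $g_0=\mathrm{kl}(\cdot,1/2)$ corresponds to $\mathrm{JS}$. Both $g_0$ and $g_0-g$ are admissible.

We first consider $2n$ independent pairs $(Z_i,\xi_i)$, where $Z_i\sim\mu$ and $\xi_i$ is Bernoulli with mean $\eta_i=\eta(Z_i)$. Condition on the $Z_i$ and the partitions. The labels remain independent because the partitions are label-blind.

Let $N_S$ be the number of points in a cell $S$, let $\hat\eta_S$ be their average label, and let $S_i$ be the cell of $Z_i$. Put $s(a,y)=g(a)+g'(a)(y-a)$, with $s(y,y)=g(y)$, and define
$$\hat D^g_{\mathcal S}=\frac1{2n}\sum_SN_S\,g(\hat\eta_S),\qquad T^g=\frac1{2n}\sum_is(\eta_i,\xi_i).$$
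Taylor's formula gives
$$0\le2n\hat D^g_{\mathcal S}-\sum_is(\bar\eta_{S_i},\xi_i)\le\sum_SN_S\,\mathrm{kl}(\hat\eta_S,\bar\eta_S).\tag{5}$$

*Upper deviation.* By (F1), $\mathbb E\exp\{\frac12N_S\,\mathrm{kl}(\hat\eta_S,\bar\eta_S)\}\le3$. The right side of (5) is therefore at most $2|\mathcal S|\log3+2t$ with probability at least $1-e^{-t}$.

Next, for $a\in(0,1)$,
$$\mathbb E\exp\{s(a,\xi_i)-s(\eta_i,\xi_i)\}\le1.$$
If $\eta_i\in\{0,1\}$, this follows from convexity. Otherwise, the derivative of the left side in $a$ is a nonnegative multiple of $(g'-\mathrm{logit})(a)-(g'-\mathrm{logit})(\eta_i)$. Since $g'-\mathrm{logit}$ is nonincreasing, the maximum is at $a=\eta_i$. Cells with $\bar\eta_S\in\{0,1\}$ contribute nothing to $\hat D^g_{\mathcal S}-T^g$. Hence, with probability at least $1-2e^{-t}$,
$$\hat D^g_{\mathcal S}-T^g\le1.1|\mathcal S|/n+3t/(2n).\tag{6}$$

*Lower deviation for $g_0$.* For $g_0$, the difference $\ell_i=s(\eta_i,\xi_i)-s(\bar\eta_{S_i},\xi_i)$ is a log-likelihood ratio. It satisfies
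$$\ell_i\le\log2n,\qquad\mathbb Ee^{-\ell_i}\le1,\qquad\mathbb E\ell_i=\mathrm{kl}(\eta_i,\bar\eta_{S_i}).$$
Let $h(x)=e^x-1-x$ and $\theta=1/\log2n$. Then $h(\theta x)\le3\theta h(-x)$ for $x\le1/\theta$. For $x<0$ this follows from $h(\theta x)\le\theta h(x)\le\theta h(-x)$. For $x\ge0$ it follows from $h(\theta x)\le\theta\min\{x,x^2\}\le e\theta h(-x)$.

Since $\mathbb Eh(-\ell_i)\le\mathbb E\ell_i$, we obtain $\mathbb Ee^{\theta\ell_i}\le\exp(4\theta\,\mathbb E\ell_i)$. By (5), with probability at least $1-e^{-t}$,
$$T^{g_0}-\hat D^{g_0}_{\mathcal S}\le4e(\mathcal S)+t\log(2n)/(2n).\tag{7}$$

*Selection.* Take $t=4\log n$. Outside an event of probability $7n^{-2}$, every candidate satisfies (7), and satisfies (6) for each of $g$, $g_0$ and $g_0-g$.

The two-sample model is obtained by conditioning on $\sum_i\xi_i=n$, an event of probability at least $1/(2\sqrt n)$. The exceptional probability in that model is therefore $O(n^{-3/2})$. Since $0\le g\le\log2$, its contribution to the risk is negligible.

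Let $\Delta=\min_{\mathcal S}\{4e(\mathcal S)+2|\mathcal S|/n\}+C\log^2n/n$. By (1) and (7),
$$\hat D^{g_0}_{\hat{\mathcal S}}-T^{g_0}\ge2|\hat{\mathcal S}|/n-\Delta .$$
Comparing with (6) gives $|\hat{\mathcal S}|/n\lesssim\Delta$. By (6) again, the deviations for $g$ and $g_0-g$ are each at most $C\Delta$. Their sum is at least $-\Delta$, so $|\hat D^g_{\hat{\mathcal S}}-T^g|\lesssim\Delta$.

Finally, in the two-sample model, $T^g$ is an average of independent terms and has mean $D_f(P\|Q)$. We have $|s(a,1)|\le|\log2a|$ and $|s(a,0)|\le|\log2(1-a)|$. Since $dP=2\eta\,d\mu$ and $dQ=2(1-\eta)\,d\mu$, it follows that $\mathrm{Var}\,T^g\lesssim1/n$. ∎

**Proof of Corollary 3.** Apply (4) in each cell, taking $a$ to be the value of $\eta$ at its center. This gives $e(\mathcal S_k)\lesssim\gamma L^2V_k(\hat\mu)\log n$, and $\mathbb EV_k(\hat\mu)\le V_k(\mu)$. Rounding $k\le n$ up to a power of two costs a constant. For $k>n$ the bound is trivial, since $e(\mathcal S)\le\log2$.

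On $\mathcal M(P)$, the functions $\sqrt\eta$ and $\sqrt{1-\eta}$ are the cosine and sine of $\arctan u$ on $\mathcal X$. Since $\rho(\cdot,\star)=1$, we may take $L=1$. Moreover $\mu\le\frac52P+\frac12\delta_\star$, so $V_{k+1}(\mu)\le\frac52V_k(P)$. The last claim follows from Theorem 1. ∎

**Proof of Corollary 5.** Both coordinates of $\mathcal F_{1/2}$ have $A_f\le2$. Also,
$$\partial_\lambda\mathcal F_\lambda=(\lambda-1,\lambda)\,D_{f_\lambda},\qquad f_\lambda(t)=\frac{(t-1)^2}{\lambda t+1-\lambda}.$$
Since $f_\lambda''(t)=2(\lambda t+1-\lambda)^{-3}$, we have $A_{f_\lambda}\lesssim\lambda^{-2}(1-\lambda)^{-2}$. The supremum is at most the error at $1/2$ plus the integral of the absolute errors for $D_{f_\lambda}$ over $[\lambda_0,1-\lambda_0]$. Apply Theorem 2 to each term. ∎

## C Quantization error and separated sets

From now on, let
$$\tau=\frac{\log n}n,\qquad\Phi=\Phi(P)=\min_k\{V_k(P)+k\tau\},$$
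so that $\psi_n(P)=n^{-1/2}+\Phi/\log^2n$.

A *packing* is a finite family of Borel sets $A_j$ and numbers $\varepsilon_j\in(0,1]$ such that
$$\rho(A_i,A_j)\ge\varepsilon_i+\varepsilon_j\quad(i\ne j),\qquad\varepsilon_j^2P(A_j)\le\tau.$$
Let $\Pi$ be the supremum of $\sum_j\varepsilon_j^2P(A_j)$ over packings. The single set $\mathcal X$ shows that $\Pi\ge\tau$.

Define the local radius $r(x)$ by
$$\int(r(x)-\rho(x,y))_+^2\,dP(y)=\tau.$$
It is 1-Lipschitz by the triangle inequality, and $\sqrt\tau\le r\le2$. The definition also gives
$$r(x)^2P(B(x,r(x)))\ge\tau,\qquad r(x)^2P(B(x,r(x)/2))\le4\tau.\tag{8}$$
For dyadic $s$, define the *level* $\mathcal X_s=\{s\le r<2s\}$. Only $O(\log n)$ levels are nonempty.

**Lemma 6.** *We have $\Phi/10\le\int r^2dP\le8\Phi$. Moreover, there are $K\le8\Phi/\tau$ centers such that every $x$ has a center $z$ with $\rho(x,z)\le3r(x)$ and $r(z)\le2r(x)$.*

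*Proof.* For any $x$ and $z$,
$$r(x)\le(r(z)-\rho(x,z))_++2\rho(x,z).$$
Squaring and integrating over the Voronoi cells of any $k$ centers gives $\int r^2dP\le2k\tau+8V_k$.

Now choose disjoint balls $B(z,r(z))$ successively, each with radius at most twice the infimum of the radii still available. The functions $(r(z)-\rho(z,\cdot))_+$ are positive on disjoint sets and are bounded by $r$. Thus $K\tau\le\int r^2dP$, and the process ends.

The first chosen ball that meets $B(x,r(x))$ provides the center for $x$. Consequently $\Phi\le9\int r^2dP+K\tau\le10\int r^2dP$. ∎

**Lemma 7.** *In doubling dimension at most $d$, $\Pi\gtrsim\Phi/d^2$.*

*Proof.* Fix a level $s$, put $\varepsilon=s/(32d)$, and start with $Y=\mathcal X_s$. While $P(Y)>0$, choose $y\in Y$ maximizing $P(Y\cap B(y,s/4))$ up to a factor $2$. Covering by sets of diameter $s/8$ shows that
$$P(Y\cap B(y,s/2))\le2^{3d+1}P(Y\cap B(y,s/4)).$$
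Hence some radius $t=s/4+2i\varepsilon$ with $0\le i<4d$ satisfies
$$P(Y\cap B(y,t+2\varepsilon))\le2P(Y\cap B(y,t)).$$
Record $A=Y\cap B(y,t)$ and delete $B(y,t+2\varepsilon)$ from $Y$.

The chosen points are $s/4$-separated, so the process ends. The recorded sets are $2\varepsilon$-separated and carry at least half the mass of $\mathcal X_s$. By (8), each satisfies $\varepsilon^2P(A)\le\tau$.

Since $r$ is Lipschitz, levels $s$ and $s'\ge4s$ are at distance at least $s'/2$. The even levels therefore form one packing and the odd levels another. One of them has value $\gtrsim d^{-2}\int r^2dP$, and Lemma 6 completes the proof. ∎

The next result is the dimension-free duality.

**Proposition 8.** *For every $(\mathcal X,\rho,P)$, there is a partition $\mathcal S$ of $\mathcal X$ with $\tau|\mathcal S|\lesssim\Pi\log n$ such that every 1-Lipschitz $u$ satisfies*
$$\sum_{S\in\mathcal S}\min_a\int_S(u-a)^2dP\lesssim\Pi\log^3n .$$

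*Proof.* Let $\varepsilon_i=2^i\sqrt\tau$, let $I$ be the last index with $\varepsilon_I\le1$, and put $\varphi=1/(16(I+1))$. Starting from $Y_0=\mathcal X$, run stages $i=0,\dots,I$.

Stage $i$ begins with the single piece $Y_i$. Call a piece $E$ *small* if $P(E)\le4^{-i}$. For $A\subset E$, write
$$\partial A=\{x\in E\setminus A:\rho(x,A)<2\varepsilon_i\}.$$
Suppose that $E$ is not small and contains a Borel set $A$ with
$$\tau P(E)\le P(A)\le P(E)/2,\qquad P(\partial A)\le\varphi P(A).$$
Then set $\partial A$ aside and replace $E$ by the two pieces $A$ and $E\setminus(A\cup\partial A)$. Both have mass at most $(1-\tau)P(E)$, so the splitting ends.

The final pieces that are not small become cells of $\mathcal S$. The small pieces and the sets put aside form $Y_{i+1}$. After the last stage, $Y_{I+1}$ becomes one more cell.

*Number of cells.* Charge each $P(\partial A)$ uniformly to $A$. Each time a point is charged, the mass of its piece at least halves, so it is charged at most $2i$ times in stage $i$. The mass put aside is thus at most $2i\varphi P(Y_i)\le P(Y_i)/8$.

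The small pieces are $2\varepsilon_i$-separated, and $\varepsilon_i^24^{-i}=\tau$, so they form a packing. Therefore $a_i=\varepsilon_i^2P(Y_i)$ satisfies
$$a_0=\tau\le\Pi,\qquad a_{i+1}\le a_i/2+4\Pi.$$
It follows that $a_i\le8\Pi$ for all $i\le I+1$. Stage $i$ creates at most $4^iP(Y_i)=a_i/\tau$ cells, which proves the bound on $|\mathcal S|$.

*Variation within cells.* Let $S$ be a cell created in stage $i$, and let $a$ be a median of $u$ on $S$. For $l\ge0$, put $A_l=\{x\in S:u(x)>a+2l\varepsilon_i\}$. Then $P(A_l)\le P(S)/2$ and $A_{l+1}\cup\partial A_{l+1}\subset A_l$.

Since $S$ could not be split, either $P(A_{l+1})<\tau P(S)$ or $P(A_l)\ge(1+\varphi)P(A_{l+1})$. Hence
$$P(A_l)\le P(S)\max\{\tau,(1+\varphi)^{-l}\}.$$
The lower tail obeys the same bound, and $|u-a|\le1$. Integrating the tails gives
$$\int_S(u-a)^2dP\lesssim(\varepsilon_i^2/\varphi^2+\tau)P(S).$$
Summing over cells and stages gives $O(\Pi\log^3n)$. The last cell contributes at most $P(Y_{I+1})\le a_{I+1}\le8\Pi$. ∎

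## D Minimax lower bound

**Proposition 9.** *For every $(\mathcal X,\rho,P)$, $\mathcal R_n(P)\gtrsim n^{-1/2}+\Pi/\log^2n$.*

Together with Lemma 7, this proves the lower bound of Theorem 1.

*Proof.* Comparing the constant ratios $u^2=1/2$ and $u^2=1/2+c/\sqrt n$ gives $\mathcal R_n(P)\gtrsim n^{-1/2}$, because $F'\le-c$.

Fix a packing, and let $b_j=c_j(\varepsilon_j-\rho(\cdot,A_j))_+$. Choose $c_j\in[0,1/10]$ so that
$$w_j:=\int b_j^2dP=\varepsilon_j^2P(A_j)/100.$$
The $b_j$ are positive on disjoint sets, and $w:=\sum_jw_j\le1/100$. It suffices to prove $\mathcal R_n(P)\gtrsim w/\log^2n$. By the first bound, we may assume that $n$ is large and $w\ge n^{-1/2}$.

For $\Theta_j\in[0,1]$, the function $u=\max_j\sqrt{\Theta_j}\,b_j$ is 1-Lipschitz. It defines a model in $\mathcal M(P)$ with
$$D(P,Q)=c_D+\sum_j\int F(\Theta_jb_j^2)\,dP.$$

*Two priors.* Let $q=\lceil8\log n\rceil$ and $y_i=q^{-2}+\sin^2(i\pi/2q)$ for $0\le i\le q$. Let $L_i$ be the Lagrange basis polynomials for these nodes. The signed measure
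$$\sigma=\delta_0-\sum_iL_i(0)\delta_{y_i}$$
annihilates all polynomials of degree at most $q$. The signs of the $L_i(0)$ alternate, so interpolating the Chebyshev polynomial $T_q$ gives
$$\sum_i|L_i(0)|=T_q(1+2q^{-2})\le\cosh2.$$
Thus $\sigma=m_\sigma(\nu_1-\nu_0)$ for probability measures $\nu_0,\nu_1$ on $[0,2]$ and some $m_\sigma\in[1,3]$.

The interpolation error of $a/(y+a)$ equals $\frac a{y+a}\prod_i\frac{y_i-y}{y_i+a}$. Since $y_i\ge(1+i^2)/q^2$,
$$\int\frac a{y+a}\,d\sigma(y)=\prod_i\frac{y_i}{y_i+a}\ge e^{-3aq^2}.$$
By (2), for $0<\beta\le1$,
$$\int F(\beta y/2)\,d\sigma(y)\ge\int_0^\infty e^{-6aq^2/\beta}\omega(a)\,da\gtrsim\beta/q^2.$$

Draw the variables $2\Theta_j$ independently, either all from $\nu_0$ or all from $\nu_1$. The two means of $D(P,Q)$ differ by $\Delta\gtrsim w/\log^2n$. By Jensen's inequality, the $j$th summand of $D(P,Q)$ has absolute value at most $|F(w_j)|$. Under either prior, the variance is therefore at most
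$$C\sum_jw_j^2\log^2(e/w_j)\lesssim w\tau\log^2n=o(\Delta^2).$$
For large $n$, $D(P,Q)$ is thus within $\Delta/4$ of its mean with probability at least $0.9$.

*Indistinguishability.* The numbers of model samples in the sets $\{b_j>0\}$ are sufficient statistics. By (F2), replacing them with independent $\mathrm{Poi}(n\Theta_jw_j)$ variables changes their law by at most $1/100$ in total variation.

Put $\Lambda_j=nw_j\le\log n$. Expand the Poisson probabilities in powers of the mean and use the $q$ matching moments. The two mixtures for coordinate $j$ then differ in total variation by at most
$$\sum_{l>q}\frac{(2\Lambda_j)^l}{l!}\le2\Lambda_je^{-q}n^{2e}\le2\Lambda_jn^{-2}.$$
Summing over $j$, the two laws of the data are within $0.02+2/n\le0.1$ of each other.

Suppose that an estimator had error below $\Delta/4$ with probability at least $3/4$ for every model. It would give a test between the priors whose two error probabilities sum to at most $0.7$. This sum must be at least $0.9$, a contradiction. Hence $\mathcal R_n(P)\ge\Delta/16$. ∎

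## E Minimax upper bound

We now prove the upper bound of Theorem 1. We may assume that $n$ is large. We clip the final estimate to $[0,1]$, so events of probability $O(1/n)$ can be ignored. Outside such an event, the model sample provides two independent Poisson processes of intensity $mQ$, where $m=n/4$.

**Step 1: a pilot estimate.** For each center $z$ of Lemma 6, let $N_z$ count the points of the first process in $B(z,r(z))$. Put
$$\hat u(z)=\min\Big\{2,\sqrt{N_z/\big(mP(B(z,r(z)))\big)}\Big\}.$$
A Poisson variable $N$ satisfies $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|>t)\le2e^{-t^2}$. Take $t^2=2\log n$. By (8) and a union bound, $|\hat u(z)-u(z)|\le4r(z)$ at every center, with probability $1-O(1/n)$. Condition on the first process and assume this event.

Let $\hat u(x)$ be the value at the center of $x$, so that $|\hat u(x)-u(x)|\le11r(x)$. Suppressing $x$, define
$$t_0=(\hat u-12r)_+^2,\qquad t_1=(\hat u+12r)^2,\qquad h=t_1-t_0\ge12r\sqrt{t_1}.$$
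The interval $I_x=[t_0,t_1]$ contains all values of $u^2$ on $B(x,r)$.

**Step 2: linearization.** Write
$$F(t)=F(t_1)+F'(t_1)(t-t_1)+H_x(t).$$
In (2), the affine part contributes a known quantity plus $\int_{\mathcal X}F'(t_1)\,dQ$. The second process estimates this integral without bias. The variance is $m^{-1}\int F'(t_1)^2u^2dP\lesssim1/n$, because $u^2\le t_1\le C$.

It remains to estimate $\int H_x(u(x)^2)\,dP(x)$. On $I_x$, the bound $F''(t)\le1/t$ and (3) give $|H_x|\lesssim r^2$. They also give
$$(t-t_0)(t_1-t)H_x''(t)\le(\sqrt{t_1}-\sqrt{t_0})^2\lesssim r^2.$$
By (F3), for each $J\ge0$ there is a polynomial $p$ of degree at most $J$ with
$$\sup_{I_x}|H_x-p|\lesssim r^2/(J+1)^2.$$
We take $p=0$ when $J=0$. For $J\ge1$, Bernstein's growth inequality for polynomials gives
$$|p(t)|\le C^Jr^2\quad\text{for complex }t\text{ within distance }3h\text{ of }I_x.\tag{9}$$

**Step 3: combining resolutions.** Let $B_i=B(x,2^{-i}r)$. Let $\kappa=\kappa(x)\in[1,\infty]$ be the smallest number such that
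$$r^2P(B_i)\ge e^{-\kappa i}\tau\qquad\text{for all }i\ge1.$$
The case $i=0$ is covered by (8). Set $J=\lfloor c_0\log n/\kappa\rfloor$ and $M=C_0J$. The integer $C_0$ is a large absolute constant, and $c_0$ is then chosen small.

If $J=0$, put $W(x)=0$. Otherwise define
$$\phi_i=\frac{\mathbf 1_{B_i}}{P(B_i)},\qquad\phi^{(z)}=\phi_0+\sum_{i=1}^Mz^i(\phi_i-\phi_{i-1}).$$
Compute $\hat p(\phi^{(z)})$ from the second process as in (F4). This is a polynomial in $z$. Let $W(x)$ be the sum of its coefficients of degrees $0,\dots,M$.

*Bias of $W(x)$.* Put $v_i=Q\phi_i$. The Lipschitz property gives $|v_i-u(x)^2|\le2^{-i}h/6$. The series
$$v(z)=v_0+\sum_{i\ge1}z^i(v_i-v_{i-1})$$
therefore satisfies $v(1)=u(x)^2$ and stays within $2h$ of $I_x$ for $|z|\le3/2$. Its partial sums stay in the same region.

By (F4), $\mathbb EW(x)$ is the sum of the first $M+1$ Taylor coefficients of $p(v(z))$. By (9) and Cauchy's estimate, the remaining coefficients have absolute sum at most $C^J(2/3)^Mr^2$. For large $C_0$ this is at most $e^{-J}r^2$. Hence, for all $J\ge0$,
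$$|\mathbb EW(x)-H_x(u(x)^2)|\lesssim\frac{r^2}{(J+1)^2}\lesssim\frac{r^2\kappa^2}{\log^2n}.\tag{10}$$

*Size of $W(x)$.* We have $Q\phi_i^2=v_i/P(B_i)\le h^2e^{\kappa i}/\tau$. On the smaller circle $|z|=e^{-\kappa}$, Minkowski's inequality then gives
$$Q|\phi^{(z)}|^2/m\lesssim h^2/\log n.$$
By (9) and Cauchy's estimate, $|p^{(j)}(Q\phi^{(z)})|\le j!\,h^{-j}C^Jr^2$. Since $J\le\log n$, (F4) yields
$$\mathbb E|\hat p(\phi^{(z)})|^2\le C^Jr^4\sum_{j\le J}j!\,(C/\log n)^j\le e^{CJ}r^4.$$
Extracting the coefficients by integration over this circle gives, for small $c_0$,
$$\sqrt{\mathbb EW(x)^2}\le(M+1)e^{\kappa M+CJ}r^2\le n^{1/20}r^2.\tag{11}$$

**Step 4: total bias.** We estimate the remainder by $\int W\,dP$. By (10), the bias is at most $C\log^{-2}n\int r^2\kappa^2dP$. If $P$ is a doubling measure as in Theorem 1, then $\kappa\le d$, and Lemma 6 bounds the integral by $8d^2\Phi$.

In general, $\kappa(x)>t\ge1$ implies $r^2P(B_i)<e^{-ti}\tau$ for some $i\ge1$. Fix $i$ and a level $\mathcal X_s$. By Lemma 6, this level lies in $K$ sets of diameter at most $12s$. It is therefore covered by $K2^{5di}$ sets of diameter less than $2^{-i}s$.

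If one of these sets contains a point of the level with $r^2P(B_i)<e^{-ti}\tau$, then it lies in that point's ball $B_i$. Its contribution to $\int_{\mathcal X_s}r^2dP$ is then at most $4e^{-ti}\tau$. Summing over $i$ and the levels gives, for $t\ge8d$,
$$\int_{\{\kappa>t\}}r^2dP\lesssim K\tau\log n\sum_{i\ge1}2^{5di}e^{-ti}\lesssim\Phi\,e^{-t/2}\log n.$$
Integrating this tail from $t=8d+2\log\log n$, and using Lemma 6 below that value, yields
$$\int r^2\kappa^2dP\lesssim(d+\log\log n)^2\Phi.$$

**Step 5: total variance.** If $2^{5d}>n^{1/10}$, use $W\equiv0$ instead. The remainder is then at most $C\int r^2dP\lesssim d^2\Phi/\log^2n$, and the proof is complete. So assume $2^{5d}\le n^{1/10}$.

The variables $W(x)$ and $W(x')$ are independent unless $B(x,r(x))$ and $B(x',r(x'))$ meet. Fix $x$, and consider the points $x'\in\mathcal X_s$ with $r(x')\ge r(x)$ for which these balls meet. They lie in $B(x,4s)$, which is covered by $2^{5d}$ sets of diameter at most $s/4$. By (8), the integral of $r^2$ over such points in any one of these sets is at most $16\tau$.

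Summing over the levels, and using symmetry and (11), we obtain
$$\mathrm{Var}\Big(\int W\,dP\Big)\lesssim n^{1/10}\,2^{5d}\,\tau\log n\int r^2dP\lesssim\Phi\,n^{-4/5}\log^2n.$$
By the arithmetic–geometric mean inequality, the standard deviation is $O(\Phi/\log^2n+n^{-1/2})$. Together with Steps 2 and 4, this proves Theorem 1. ∎

## F Optimality of quantization

**Proof of Theorem 4.** For (a), add the cell $\{\star\}$ to the partition of Proposition 8. On $\mathcal X$, both $\sqrt\eta$ and $\sqrt{1-\eta}$ are 1-Lipschitz functions of $u$, and $\mu\le\frac52P$. Thus (4) gives $\mathbb Ee(\mathcal S)\lesssim\Pi\log^4n$. Also $|\mathcal S|/n\lesssim\Pi$.

Theorem 2, applied to this single partition, bounds the error by $C(\Pi\log^4n+n^{-1/2})$. By Proposition 9, this is at most $C\mathcal R_n(P)\log^6n$.

For (b), let $\tilde r$ be the local radius of $\tilde P$. Condition on one of the $n^3$ draws being $x$. Then
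$$\mathbb E\int(r(x)/4-\rho(x,y))_+^2\,d\tilde P(y)\le\frac\tau{16}+\frac1{4n^3}\le\frac\tau2 .$$
By Markov's inequality, $\tilde r(x)\ge r(x)/4$ with probability at least $1/2$. Hence $\mathbb E\int\tilde r^2d\tilde P\ge\frac1{32}\int r^2dP$, and Lemma 6 gives $\psi_n(P)\lesssim\mathbb E\psi_n(\tilde P)$.

The support of $\tilde P$ has doubling dimension $O(\log n)$. Theorem 1 therefore gives $\psi_n(\tilde P)\lesssim\mathcal R_n(\tilde P)\log^2n$. Combining these bounds with Corollary 3 proves (b). ∎
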